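\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath,amssymb,mathtools}
\usepackage[ruled]{algorithm2e}

\DeclareMathOperator{\zer}{zer}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\VI}{VI}
\DeclareMathOperator{\Imag}{Im}
\DeclarePairedDelimiter{\inner}{\langle}{\rangle}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\scrH}{\mathcal{H}}
\newcommand{\scrS}{\mathcal{S}}
\newcommand{\scrX}{\mathcal{X}}
\newcommand{\disc}{\mathcal{B}}
\newcommand{\opA}{\mathbb{A}}
\newcommand{\opF}{\mathbb{F}}
\newcommand{\opG}{\mathbb{G}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NC}{\mathsf{N}}
\newcommand{\res}{\mathsf{J}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
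\newtheorem{example}{Example}

\title{\LARGE \bf Prox-penalization with a fixed number of inner iterations for hierarchical variational inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Double loop prox-penalization methods for nested variational inequalities solve their subproblems to ever higher accuracy. We ask what happens if the forward-backward inner loop is cut off after $K$ steps, with no stopping test and no correction step. If the set-valued part of the lower level is a general maximally monotone operator, no fixed $K$ guarantees convergence. If it is a convex subdifferential, a fixed $K$ does, and we determine how small it can be. For the standard step size, proximal parameter $\alpha$ and Lipschitz constant $L$, the critical number of steps is $x_{*}L/\alpha+O(1)$, where $x_{*}=1.8954\ldots$ solves $x=2\sin x$. In contrast, halving the error of one subproblem can take order $(L/\alpha)^{2}$ steps.
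\end{abstract}

\section{INTRODUCTION}

\noindent Let $\scrH$ be a real Hilbert space. This paper is concerned with the hierarchical problem
\begin{equation}\label{eq:P}\tag{P}
\VI(\opG,\scrS_{0}),\qquad \scrS_{0}:=\zer(\opA+\opF),
\end{equation}
under the following hypotheses.
\begin{assumption}\label{ass:data}
\begin{enumerate}
\item $\opF:\scrH\to\scrH$ is monotone and $L$-Lipschitz, where $L>0$;
\item $\opG:\scrH\to\scrH$ is monotone and Lipschitz;
\item $\opA:\scrH\to2^{\scrH}$ is maximally monotone and has a bounded domain.
\end{enumerate}
\end{assumption}
\begin{assumption}\label{ass:sub}
$\opA=\partial r$ for a proper, convex and lower semicontinuous function $r$.
\end{assumption}
Both are in force throughout, except in Section \ref{sec:general}, where the second is dropped. Under Assumption \ref{ass:data}, the set $\scrS_{0}$ and the solution set
\[
\scrS_{1}:=\{u\in\scrS_{0}\mid\inner{\opG(u),z-u}\geq0\;\;\forall z\in\scrS_{0}\}
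\]
are nonempty, closed and convex. Applications of \eqref{eq:P} are described in \cite{FPSL,MS,SY}. Two examples will accompany us.

\begin{example}[Equilibrium Selection]\label{ex:game}
Let $\opF$ be the pseudo-gradient of a monotone game whose strategy profiles form a bounded closed convex set $\scrX$, and let $\opA$ be the normal cone operator $\NC_{\scrX}$. With $\opG=\nabla g$, problem \eqref{eq:P} asks for a Nash equilibrium that minimizes a convex loss $g$. Assumption \ref{ass:sub} holds with the indicator function of $\scrX$. The operator $\opA$ is also a subdifferential in the bilevel and primal-dual models of \cite{MS}.
\end{example}

\begin{example}[Plane Rotation]\label{ex:rot}
View $\scrH=\C$ as a real Hilbert space with closed unit disc $\disc$, and take $\opA=\NC_{\disc}$, $\opF(v)=iLv$ and $\opG=0$. Then $\scrS_{0}=\scrS_{1}=\{0\}$. This instance will turn out to be extremal.
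\end{example}

\subsection{Contributions}

\noindent Following Facchinei, Pang, Scutari and Lampariello \cite{FPSL}, Marschner and Staudigl \cite{MS} approach \eqref{eq:P} through the maps
\[
\Phi_{\alpha,\beta}(v,w):=\opF(v)+\beta\opG(v)+\alpha(v-w).
\]
Their inner loop applies forward-backward steps of size $\gamma$ to $\opA+\Phi_{\alpha,\beta_{t}}(\cdot,w^{t})$. It runs until a stopping test certifies an error $o(\beta_{t})$, and its output is the next anchor point $w^{t+1}$. Since $\beta_{t}\to0$, the resulting bound on the length of the inner loop tends to infinity. Gap estimates for such double loop schemes are derived in \cite{CMS}. We ask:

\emph{Can the stopping time be replaced by a constant $K$, and how small can this constant be?}

The answer has three parts.
\begin{enumerate}
\item If $\gamma\leq\alpha/(\alpha^{2}+L^{2})$, every $K$ with $\gamma\alpha K(K-1)>16$ gives a convergent method (Theorems \ref{th:explicit} and \ref{th:outer}).
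\item For loops of length $O((\gamma\alpha)^{-1/2})$ with $K\gamma L$ bounded, convergence on all problems is decided by the inequality
\begin{equation}\label{eq:criterion}
\gamma L^{2}<2\alpha\Big(1-\frac{\sin(K\gamma L)}{K\gamma L}\Big),
\end{equation}
up to a relative error $O(1/K)$ (Theorem \ref{th:sharp}). Formally, $K=\infty$ gives back the classical condition $\gamma L^{2}<2\alpha$. For $\gamma=\alpha/(L+\alpha)^{2}$, the limit of the step sizes in the experiments of \cite{MS}, this locates the critical $K$ up to an absolute additive constant (Corollary \ref{cor:threshold}).
\item Without Assumption \ref{ass:sub}, no inner loop of fixed length works, whatever its step sizes, inertia and relaxation factors (Theorem \ref{th:general}).
\end{enumerate}
The first two parts concern the inner loop of \cite{MS} without inertia, relaxation or resolvent errors.

The classical theory of inexact proximal steps requires summable tolerances \cite{Rock}. Solodov and Svaiter \cite{SS} allow a constant relative tolerance at the price of a correction step, and they show by example that the correction cannot be omitted. Hence a positive answer cannot follow from the accuracy of the inner loop alone. Theorem \ref{th:general} is in the spirit of their example, except that the errors are those which the inner loop really produces.

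For $\gamma\alpha=1$ and $L<\alpha$, two inner steps give the extragradient method \cite{Korp}, a connection exploited by Nemirovski \cite{Nem}. Longer loops in this well-conditioned regime are studied in \cite{AMLG,CPSS,PXC}. For arbitrary $L/\alpha$, periodic resets of a regularizing anchor are a common device for learning in games \cite{Per}. The closest result we know is due to Abe, Ariu, Sakamoto and Iwasaki \cite{AASI}. Their Euclidean method is our scheme with $\opG=0$ and $\opA=\NC_{\scrX}$, and they prove a last-iterate rate for a horizon $T$ with loops of length of order $\log T$. To our knowledge, neither convergence with loops of constant length for arbitrary $L/\alpha$ nor the criterion \eqref{eq:criterion} was known, even for $\opG=0$.

Problem \eqref{eq:P} can also be solved by single loop methods \cite{LPS,SY,DMSS,BCCH}. Our gap bounds have the same order as the balanced bounds of \cite{SY,DMSS}, and we claim no improvement of those rates.

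\section{Preliminaries}

\noindent We write $\res_{\gamma\opA}=(\Id+\gamma\opA)^{-1}$ and use the following standard facts \cite{BC}. The resolvent is nonexpansive. The operator $\opA+\opF$ is maximally monotone, so its graph is sequentially closed in the weak-strong topology. The set $\dom r$ lies in the closure of $\dom\opA$ and is thus bounded. For $v,z\in\dom r$ put
\[
\Gamma(v,z):=\inner{\opF(z),v-z}+r(v)-r(z).
\]
If $z\in\scrS_{0}$, then $\Gamma(\cdot,z)\geq0$. By Minty's lemma, $\Gamma(v,\cdot)\leq0$ implies $v\in\scrS_{0}$, and a point $v\in\scrS_{0}$ with $\inner{\opG(z),v-z}\leq0$ for all $z\in\scrS_{0}$ lies in $\scrS_{1}$. The map $\opG$ is \emph{paramonotone} if $\inner{\opG(u)-\opG(v),u-v}=0$ implies $\opG(u)=\opG(v)$. Gradients of convex functions have this property.

We fix $\alpha>0$ and $\gamma\in(0,1/\alpha)$, and abbreviate
\[
\mu:=\gamma\alpha,\qquad\eta:=\gamma L,\qquad q:=\sqrt{(1-\mu)^{2}+\eta^{2}}.
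\]
Expanding the square and using monotonicity shows that $(1-\mu)\Id-\gamma\opF$ is $q$-Lipschitz. We do not assume $q<1$.

\begin{lemma}\label{lem:circle}
Let $H:\C\to\C$ be continuous and commute with rotations. If $|H(w)|>|w|$ for all small $w\neq0$, then there is $w^{0}\neq0$ with $|H^{t}(w^{0})|\geq|w^{0}|$ for all $t$. If $H$ takes values in $\disc$, then $w^{0}\in\disc$.
\end{lemma}
\begin{proof}
Either $|H(w)|>|w|$ for all $w\neq0$, or, by continuity, $|H(w^{0})|=|w^{0}|$ for some $w^{0}\neq0$. In the second case the circle through $w^{0}$ is invariant. The last claim follows from $|w^{0}|\leq|H(w^{0})|$.
\end{proof}

The next lemma is a standard device for diagonal schemes.

\begin{lemma}\label{lem:seq}
Let $\beta_{t}>0$, $\beta_{t}\to0$ and $\sum_{t}\beta_{t}=\infty$. Let $V_{t}\geq0$ satisfy $V_{t+1}\leq V_{t}-\beta_{t}\chi_{t}$, where $\chi_{t}\geq-C$ for some $C>0$. If $V_{t}\to0$ along every subsequence on which $\limsup\chi_{t}\leq0$, then $V_{t}\to0$.
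\end{lemma}
\begin{proof}
Given $\eps>0$, there are $\delta>0$ and $t_{0}$ such that $\chi_{t}\geq\delta$ whenever $t\geq t_{0}$ and $V_{t}\geq\eps$. As $\sum_{t}\beta_{t}=\infty$, we have $V_{t}<\eps$ infinitely often. Moreover, $V_{t+1}\leq\max\{V_{t},\eps+C\beta_{t}\}$ for $t\geq t_{0}$. Hence $\limsup V_{t}\leq\eps$.
\end{proof}

\section{Algorithm}

\subsection{The inner loop}

\noindent Given the anchor $w^{t}$, we set $v_{t}^{0}=w^{t}$ and compute
\begin{equation}\label{eq:FB}
v_{t}^{k+1}=\res_{\gamma\opA}\big(v_{t}^{k}-\Psi_{t}(v_{t}^{k})\big),\qquad0\leq k<K,
\end{equation}
where $\Psi_{t}:=\gamma\Phi_{\alpha,\beta_{t}}(\cdot,w^{t})$. The next anchor is $w^{t+1}=v_{t}^{K}$. Each step produces a vector
\[
b_{t}^{k+1}:=v_{t}^{k}-v_{t}^{k+1}-\Psi_{t}(v_{t}^{k})\in\gamma\opA(v_{t}^{k+1}).
\]
For the analysis we choose any $b_{0}^{0}\in\gamma\opA(w^{0})$, put $b_{t+1}^{0}:=b_{t}^{K}$, and define
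\begin{gather*}
u_{t}^{k}:=v_{t}^{k}-w^{t},\qquad g_{t}^{k}:=\Psi_{t}(v_{t}^{k})+b_{t}^{k},\\
R_{t}:=\gamma\opF(w^{t})+b_{t}^{0}\in\gamma(\opA+\opF)(w^{t}).
\end{gather*}
Thus $g_{t}^{k}$ is a residual of the subproblem, and $R_{t}$ is a residual of the lower level. A run with $\opG=0$, from any pair $(w^{0},b_{0}^{0})$ in the graph of $\gamma\opA$, is called a \emph{free run}.

\begin{lemma}\label{lem:speed}
In a free run we have $g_{t}^{0}=R_{t}$ and $R_{t+1}=g_{t}^{K}-\mu u_{t}^{K}$. Moreover, for $0\leq k<K$,
\[
\norm{v_{t}^{k+1}-v_{t}^{k}}\leq\norm{g_{t}^{k}},\qquad\norm{g_{t}^{k+1}}\leq q\norm{v_{t}^{k+1}-v_{t}^{k}}.
\]
\end{lemma}
\begin{proof}
The identities follow from the definitions. Next, $-g_{t}^{k}=(v_{t}^{k+1}-v_{t}^{k})+(b_{t}^{k+1}-b_{t}^{k})$, and the two summands have a nonnegative inner product. Finally, $-g_{t}^{k+1}=(\Id-\Psi_{t})(v_{t}^{k+1})-(\Id-\Psi_{t})(v_{t}^{k})$, and $\Id-\Psi_{t}$ is $q$-Lipschitz.
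\end{proof}

\subsection{A Substitute for the Stopping Time}

\noindent We never estimate the distance to the solution of a subproblem. Instead, we follow the distance to a fixed reference point through the inner loop. Let $\lambda_{k}:=(1-\mu)^{K-1-k}$ and $\Lambda:=\sum_{k<K}\lambda_{k}$. The \emph{defect} of loop $t$ is
\[
D_{t}:=\sum_{k=0}^{K-1}\lambda_{k}\big(\norm{g_{t}^{k}}^{2}-\mu\norm{u_{t}^{k}}^{2}\big).
\]
It weighs the expansion caused by the explicit steps against the contraction caused by the anchor.

\begin{lemma}\label{lem:fejer}
For all $t$ and all $z\in\dom r$,
\begin{multline}\label{eq:fejer}
\norm{w^{t+1}-z}^{2}\leq\norm{w^{t}-z}^{2}+D_{t}\\
-2\gamma\sum_{k<K}\lambda_{k}\big[\Gamma(v_{t}^{k},z)+\beta_{t}\inner{\opG(v_{t}^{k}),v_{t}^{k}-z}\big].
\end{multline}
\end{lemma}
\begin{proof}
We drop the index $t$ and write $d=v^{k+1}-v^{k}=-\Psi(v^{k})-b^{k+1}$. As in the analysis of the extragradient method, we use the subgradient inequality at two consecutive points:
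\begin{align*}
\inner{b^{k+1},v^{k+1}-z}&\geq\gamma r(v^{k+1})-\gamma r(z)\\
&\geq\gamma r(v^{k})-\gamma r(z)+\inner{b^{k},d}.
\end{align*}
For $h_{k}:=\norm{v^{k}-z}^{2}-\norm{w-z}^{2}$ this gives
\begin{align*}
h_{k+1}-h_{k}&=2\inner{d,v^{k+1}-z}-\norm{d}^{2}\\
&\leq-2\inner{\Psi(v^{k}),v^{k}-z}-2\gamma\big(r(v^{k})-r(z)\big)\\
&\quad-2\inner{g^{k},d}-\norm{d}^{2}.
\end{align*}
The last line is at most $\norm{g^{k}}^{2}$. Since $2\inner{u^{k},v^{k}-z}=\norm{u^{k}}^{2}+h_{k}$ and $\opF$ is monotone, we obtain
\begin{multline*}
h_{k+1}\leq(1-\mu)h_{k}+\norm{g^{k}}^{2}-\mu\norm{u^{k}}^{2}\\
-2\gamma\big[\Gamma(v^{k},z)+\beta\inner{\opG(v^{k}),v^{k}-z}\big].
\end{multline*}
Iterating from $h_{0}=0$ proves the claim.
\end{proof}

A single defect may be positive, for instance when the iterates run into a constraint and stop. We therefore ask only that the defects be negative in the aggregate.

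\begin{definition}
Given $\alpha$ and $L$, the pair $(\gamma,K)$ is \emph{dissipative} if there are $c_{0},C_{0}>0$ such that every free run, for all data satisfying Assumptions \ref{ass:data} and \ref{ass:sub}, obeys
\begin{equation}\label{eq:diss}
\sum_{t<N}\big(D_{t}+c_{0}\norm{R_{t}}^{2}\big)\leq C_{0}\norm{R_{0}}^{2}\qquad\forall N\geq1.
\end{equation}
The pair \emph{fails} if some run on Example \ref{ex:rot} satisfies $\inf_{t}\dist(w^{t},\scrS_{0})>0$.
\end{definition}

Theorem \ref{th:outer} will show that dissipative pairs solve \eqref{eq:P}. In particular, they do not fail.

\subsection{The outer loop}

\noindent As there are no tolerances, only the Tikhonov parameter needs a schedule.

\begin{assumption}\label{ass:beta}
$\beta_{t}>0$, $\beta_{t}\to0$ and $\sum_{t}\beta_{t}=\infty$.
\end{assumption}

\begin{algorithm}
\caption{Prox-penalization with $K$ inner steps}\label{alg}
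Input: $\alpha$, $\gamma$, $K$, $(\beta_{t})_{t\geq0}$ and $w^{0}\in\dom\opA$\\
\For{$t=0,1,\ldots$}{
$v\leftarrow w^{t}$\\
\For{$k=1,\ldots,K$}{
$v\leftarrow\res_{\gamma\opA}(v-\gamma\Phi_{\alpha,\beta_{t}}(v,w^{t}))$
}
$w^{t+1}\leftarrow v$
}
\end{algorithm}

\section{Convergence Analysis}

\subsection{Inner Loop}

\noindent We begin with an explicit condition, valid for every ratio $L/\alpha$ and for arbitrarily long loops.

\begin{theorem}\label{th:explicit}
If $\gamma\leq\alpha/(\alpha^{2}+L^{2})$ and $\gamma\alpha K(K-1)>16$, then $(\gamma,K)$ is dissipative.
\end{theorem}
\begin{proof}
Consider a free run and let $\sigma:=1-\mu$. The step size condition says that $q^{2}\leq\sigma$. By Lemma \ref{lem:speed}, $\norm{g_{t}^{k}}^{2}\leq\sigma^{k}\norm{R_{t}}^{2}$, and so
\begin{equation}\label{eq:loss}
\sum_{k<K}\lambda_{k}\norm{g_{t}^{k}}^{2}\leq K\sigma^{K-1}\norm{R_{t}}^{2}.
\end{equation}
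The map iterated in \eqref{eq:FB} is $q$-Lipschitz, whence $\norm{v_{t}^{K}-v_{t}^{k}}\leq q^{k}\norm{u_{t}^{K-k}}$. For $1\leq k<K$ we have $\lambda_{k}q^{2k}\leq\sigma^{K-1}\leq\lambda_{K-k}$, and therefore
\[
\lambda_{k}\norm{u_{t}^{K}}^{2}\leq2\lambda_{k}\norm{u_{t}^{k}}^{2}+2\lambda_{K-k}\norm{u_{t}^{K-k}}^{2}.
\]
The inequality of arithmetic and geometric means gives $\sum_{k=1}^{K-1}\lambda_{k}\geq(K-1)\sigma^{K/2-1}$. Summing over $k$, we get
\begin{equation}\label{eq:gain}
\sum_{k<K}\lambda_{k}\norm{u_{t}^{k}}^{2}\geq\frac{K-1}{4}\,\sigma^{K/2-1}\norm{u_{t}^{K}}^{2}.
\end{equation}
With $\vartheta:=\sigma^{K/2}$, Lemma \ref{lem:speed} gives $\norm{R_{t+1}}\leq\vartheta\norm{R_{t}}+\mu\norm{u_{t}^{K}}$. By convexity of the square,
\[
\norm{R_{t+1}}^{2}\leq\vartheta\norm{R_{t}}^{2}+\frac{\mu^{2}}{1-\vartheta}\norm{u_{t}^{K}}^{2}.
\]
We sum this over $t<N$ and use $1-\vartheta\geq\sqrt{\vartheta}\log(1/\vartheta)\geq\sqrt{\vartheta}K\mu/2$ to find
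\begin{equation}\label{eq:move}
\sum_{t<N}\norm{u_{t}^{K}}^{2}\geq\frac{K^{2}\sigma^{K/2}}{4}\sum_{t<N}\norm{R_{t}}^{2}-\frac{\norm{R_{0}}^{2}}{\mu^{2}}.
\end{equation}
Together, \eqref{eq:loss}--\eqref{eq:move} yield \eqref{eq:diss} with $C_{0}=K/(4\mu)$ and $c_{0}=K\sigma^{K-1}\big(\mu K(K-1)/16-1\big)$.
\end{proof}

To find the exact threshold, we introduce the ratio of the two sides of \eqref{eq:criterion}:
\begin{equation}\label{eq:Theta}
\Theta:=\frac{2\mu}{\eta^{2}}\Big(1-\frac{\sin\eta K}{\eta K}\Big)=\frac{2\mu}{K}\int_{0}^{K}\frac{1-\cos\eta s}{\eta^{2}}\,ds.
\end{equation}

\begin{theorem}\label{th:sharp}
For every $M\geq1$ there is a constant $C_{M}$ such that the following holds whenever $\gamma\alpha K^{2}\leq M$ and $\gamma LK\leq M$.
\begin{enumerate}
\item[(a)] If $\Theta\geq1+C_{M}/K$, then $(\gamma,K)$ is dissipative.
\item[(b)] If $\Theta\leq1-C_{M}/K$, then $(\gamma,K)$ fails.
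\end{enumerate}
\end{theorem}

For (a) we must show that no trajectory stays closer to its anchor, on average, than the circle of Example \ref{ex:rot}. We do so by proving that the summed squared displacement over $n$ steps satisfies a discrete harmonic oscillator inequality in $n$. The constraint forces enter this inequality only through a difference in $n$, which a summation by parts makes negligible.

\begin{proof}
In this proof, $C$ and the constants in $O(\cdot)$ depend only on $M$. Since $0\leq\Theta\leq M/3$, taking $C_{M}>M$ lets us assume $K\geq2$.

\emph{Step 1: Notation and first bounds.} Consider a free run, and concatenate its loops. For $k=tK+j$ with $0\leq j<K$, write $v_{k},u_{k},b_{k},g_{k}$ for $v_{t}^{j},u_{t}^{j},b_{t}^{j},g_{t}^{j}$, and put $\rho_{k}:=\norm{R_{t}}$. Let
\[
f_{k}:=\gamma\opF(v_{k}),\quad d_{k}:=v_{k+1}-v_{k},\quad\delta_{k}^{n}:=v_{k+n}-v_{k}.
\]
For all $k\geq0$, including the ends of the loops,
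\begin{equation}\label{eq:dyn}
d_{k}+b_{k+1}=-f_{k}-\mu u_{k}.
\end{equation}
As $q^{2}\leq1+M^{2}/K^{2}$, we have $q^{j}\leq1+C/K$ for $j\leq K$. Lemma \ref{lem:speed} gives $\norm{d_{k}}\leq\norm{g_{k}}\leq(1+C/K)\rho_{k}$, and hence $\mu\norm{u_{t}^{K}}\leq C\norm{R_{t}}/K$. It also gives $\norm{g_{t}^{K}}\leq(1+C/K)\norm{d_{k}}$ for every $k$ in loop $t$. Therefore
\begin{equation}\label{eq:speed}
\rho_{k+K}^{2}-\frac{C}{K}\rho_{k}^{2}\leq\norm{d_{k}}^{2}\leq\norm{g_{k}}^{2}\leq\Big(1+\frac{C}{K}\Big)\rho_{k}^{2}.
\end{equation}
In particular, for $0\leq n\leq K$,
\begin{equation}\label{eq:crude}
\begin{gathered}
\rho_{k+n}\leq C\rho_{k},\qquad\norm{f_{k+n}-f_{k}}\leq C\rho_{k},\\
\norm{\delta_{k}^{n}}+\norm{u_{k+n}}\leq CK\rho_{k}.
\end{gathered}
\end{equation}
Fix $N$. From now on $\sum_{k}$ runs over $0\leq k<NK$. Define
\[
S:=\sum_{k}\rho_{k}^{2},\quad\eps:=\frac{S}{K}+K\rho_{0}^{2},\quad\phi(n):=\sum_{k}\norm{\delta_{k}^{n}}^{2}.
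\]
Our goal is the estimate
\begin{equation}\label{eq:goal}
\sum_{t<N}D_{t}\leq(1-\Theta)S+C\eps.
\end{equation}
Since $S=K\sum_{t<N}\norm{R_{t}}^{2}$, it implies \eqref{eq:diss} with $c_{0}=1$ as soon as $C_{M}\geq C+1$.

By \eqref{eq:speed}, $\norm{R_{t+1}}^{2}-\norm{R_{t}}^{2}\leq C\norm{R_{t}}^{2}/K$. Summing over $t<N$ bounds the terminal residual:
\begin{equation}\label{eq:end}
K\rho_{NK}^{2}\leq C\eps.
\end{equation}
The first inequality of \eqref{eq:speed} gives $\sum_{k}\norm{d_{k}}^{2}\geq S-C\eps$. Shifting the index by $n\leq K$ loses at most $CK\rho_{0}^{2}$, so
\begin{equation}\label{eq:mass}
\sum_{k}\norm{d_{k+n}}^{2}\geq S-C\eps,\qquad0\leq n\leq K.
\end{equation}

\emph{Step 2: Displacements hardly grow.} Let $0\leq n\leq K$ and $y_{k}^{n}:=b_{k+n+1}-b_{k+1}$. By \eqref{eq:dyn},
\begin{equation}\label{eq:diff}
\delta_{k+1}^{n}+y_{k}^{n}=\delta_{k}^{n}-(f_{k+n}-f_{k})-\mu(u_{k+n}-u_{k}).
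\end{equation}
The last term has norm at most $C\rho_{k}/K$. Squaring, and using \eqref{eq:crude} and the monotonicity of $\opF$, we obtain
\begin{equation}\label{eq:lag}
\norm{\delta_{k+1}^{n}}^{2}+2\inner{y_{k}^{n},\delta_{k+1}^{n}}\leq\norm{\delta_{k}^{n}}^{2}+C\rho_{k}^{2}.
\end{equation}
The inner product is nonnegative because $\opA$ is monotone. For $n<K$ we have $\delta_{tK}^{n}=u_{tK+n}$. So for every $k$ in loop $t$,
\[
\norm{\delta_{k}^{n}}^{2}\leq\norm{u_{tK+n}}^{2}+CK\rho_{k}^{2}.
\]
Summation gives $\sum_{n<K}\phi(n)\leq K\sum_{k}\norm{u_{k}}^{2}+CK^{2}S$. Moreover, $1-M/K\leq\lambda_{j}\leq1$ and $\mu\sum_{k}\norm{u_{k}}^{2}\leq CS$. With \eqref{eq:speed} we conclude that
\begin{equation}\label{eq:reduce}
\sum_{t<N}D_{t}\leq S-\frac{\mu}{K}\sum_{n<K}\phi(n)+C\eps.
\end{equation}

\emph{Step 3: The constraint forces.} Consider the Bregman distances
\[
B(i,j):=\gamma r(v_{i})-\gamma r(v_{j})-\inner{b_{j},v_{i}-v_{j}}\geq0
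\]
and their sums
\begin{align*}
P(n)&:=\sum_{k}B(k+n+1,k+1),\\
Q(n)&:=\sum_{k}B(k+1,k+n+1).
\end{align*}
We have $B(i,j)+B(j,i)=\inner{b_{i}-b_{j},v_{i}-v_{j}}$. Summing \eqref{eq:lag} over $k$ thus gives, for $0\leq n\leq K$,
\[
P(n)+Q(n)\leq\tfrac12\norm{\delta_{0}^{n}}^{2}+CS\leq CK\eps.
\]
Hence $W(n):=P(n)-Q(n+1)$ satisfies
\begin{equation}\label{eq:W}
|W(n)|\leq CK\eps,\qquad0\leq n<K.
\end{equation}
The subgradient inequality at $v_{i+1}$ shows that
\[
\inner{b_{i+1}-b_{j},d_{i}}\geq B(i+1,j)-B(i,j).
\]
Let $1\leq n<K$. We apply this with $(i,j)=(k+n,k+1)$ and with $(i,j)=(k,k+n+1)$, add, and sum over $k$. Since $\sum_{k}B(k,k+n+1)\leq Q(n+1)+B(0,n+1)$, we get
\[
\sum_{k}\inner{y_{k}^{n},d_{k+n}-d_{k}}\geq W(n)-W(n-1)-B(0,n+1).
\]
For $j\leq K$, the vector $b_{j}-b_{0}=g_{j}-g_{0}-(f_{j}-f_{0})-\mu u_{j}$ has norm at most $C\rho_{0}$. So $B(0,j)\leq\inner{b_{j}-b_{0},\delta_{0}^{j}}\leq CK\rho_{0}^{2}$, and
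\begin{equation}\label{eq:force}
\sum_{k}\inner{y_{k}^{n},d_{k+n}-d_{k}}\geq W(n)-W(n-1)-C\eps.
\end{equation}

\emph{Step 4: The oscillator inequality.} Let $1\leq n<K$. As $\delta_{k+1}^{n}-\delta_{k}^{n}=d_{k+n}-d_{k}$, equation \eqref{eq:diff} shows that
\[
\norm{d_{k+n}-d_{k}+y_{k}^{n}}\leq\eta\norm{\delta_{k}^{n}}+C\rho_{k}/K.
\]
We square this, discard $\norm{y_{k}^{n}}^{2}$, and sum over $k$. With \eqref{eq:crude} and \eqref{eq:force}, the result is
\begin{multline}\label{eq:curv}
\sum_{k}\norm{d_{k+n}-d_{k}}^{2}\leq\eta^{2}\phi(n)\\
-2\big(W(n)-W(n-1)\big)+C\eps.
\end{multline}
Next, polarization gives
\[
2\inner{d_{k+n},d_{k}}=\norm{\delta_{k}^{n+1}}^{2}-\norm{\delta_{k}^{n}}^{2}-\norm{\delta_{k+1}^{n}}^{2}+\norm{\delta_{k+1}^{n-1}}^{2}.
\]
Write $\Delta^{2}\phi(n):=\phi(n+1)-2\phi(n)+\phi(n-1)$. The sum of this identity over $k$ differs from $\Delta^{2}\phi(n)$ only by the terms $\norm{\delta_{k}^{n}}^{2}-\norm{\delta_{k}^{n-1}}^{2}$ at $k=0$ and $k=NK$. These are $O(K\rho_{k}^{2})$, hence $O(\eps)$ by \eqref{eq:end}. Thus
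\begin{equation}\label{eq:corr}
2\sum_{k}\inner{d_{k+n},d_{k}}\leq\Delta^{2}\phi(n)+C\eps.
\end{equation}
Adding \eqref{eq:curv} and \eqref{eq:corr} and using \eqref{eq:mass}, we arrive at
\begin{multline}\label{eq:osc}
\Delta^{2}\phi(n)+\eta^{2}\phi(n)\\
\geq2S+2\big(W(n)-W(n-1)\big)-C\eps.
\end{multline}

\emph{Step 5: A test function.} Let
\[
\psi(s):=\eta^{-2}\big(1-\cos(\eta(K-s))\big).
\]
On $[0,K]$ we have $0\leq\psi\leq K^{2}/2$ and $|\psi'|\leq K$. Also, $\psi(K)=0$, $\psi(K-1)\leq1/2$ and $\Delta^{2}\psi+\eta^{2}\psi=1+O(\eta^{2})$. We multiply \eqref{eq:osc} by $\psi(n)$ and sum over $1\leq n<K$.

As $\phi(0)=\psi(K)=0$, the left-hand side becomes
\[
\sum_{n=1}^{K-1}\phi(n)(\Delta^{2}\psi+\eta^{2}\psi)(n)+\psi(K-1)\phi(K)-\psi(0)\phi(1).
\]
Since $0\leq\phi(n)\leq CK^{2}S\leq CK^{3}\eps$ and $\eta\leq M/K$, this is at most $\sum_{n<K}\phi(n)+CK^{3}\eps$.

On the right-hand side, the terms containing $W$ add up to
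\[
2\sum_{n=1}^{K-1}\big(\psi(n)-\psi(n+1)\big)W(n)-2\psi(1)W(0),
\]
which is $O(K^{3}\eps)$ by \eqref{eq:W}. Finally, $\sum_{n=1}^{K-1}\psi(n)=\int_{0}^{K}\psi+O(K^{2})$. Altogether,
\[
\sum_{n<K}\phi(n)\geq2S\int_{0}^{K}\psi(s)\,ds-CK^{3}\eps.
\]
By \eqref{eq:Theta} and $\mu K^{2}\leq M$, it follows that $\frac{\mu}{K}\sum_{n<K}\phi(n)\geq\Theta S-C\eps$. Inserting this in \eqref{eq:reduce} proves \eqref{eq:goal}, and hence (a).

\emph{Step 6: Proof of (b).} Consider one loop on Example \ref{ex:rot}, from a point $w\neq0$ so small that all $b^{k}$ vanish. Then
\begin{equation}\label{eq:rot}
g^{k}=\zeta^{k}g^{0},\quad u^{k}=-\sum_{j<k}\zeta^{j}g^{0},\quad\zeta:=1-\mu-i\eta,
\end{equation}
with $g^{0}=i\eta w\neq0$. For $z=0$, every estimate in the proof of Lemma \ref{lem:fejer} is an equality. So the output $w^{+}$ and the defect $D$ satisfy $|w^{+}|^{2}=|w|^{2}+D$.

From $|\zeta-e^{-i\eta}|\leq C/K^{2}$ we get $\zeta^{j}=e^{-i\eta j}+O(1/K)$ for $j\leq K$. Thus $\sum_{j<k}\zeta^{j}=\int_{0}^{k}e^{-i\eta s}ds+O(1)$, and
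\[
|u^{k}|^{2}=\Big(\frac{2(1-\cos\eta k)}{\eta^{2}}+O(K)\Big)|g^{0}|^{2}.
\]
With $\lambda_{k}=1+O(1/K)$ and \eqref{eq:Theta}, this gives
\[
D=\big(K(1-\Theta)+O(1)\big)|g^{0}|^{2},
\]
which is positive if $C_{M}$ is large. The map $w\mapsto w^{+}$ is continuous, commutes with rotations and takes values in $\disc$. Lemma \ref{lem:circle} shows that $(\gamma,K)$ fails.
\end{proof}

\begin{corollary}\label{cor:threshold}
Let $x_{*}=1.8954\ldots$ be the positive solution of $x=2\sin x$. There is an absolute constant $C_{*}$ with the following property. If $\kappa:=L/\alpha\geq1$ and $\gamma=\alpha/(L+\alpha)^{2}$, then $(\gamma,K)$ is dissipative for every $K\geq x_{*}\kappa+C_{*}$ and fails for every $K\leq x_{*}\kappa-C_{*}$.
\end{corollary}
\begin{proof}
Here $\mu=(\kappa+1)^{-2}$, $\eta=\kappa\mu$ and $1-\mu\leq q\leq1$. If $K\geq4\kappa+5$, Theorem \ref{th:explicit} applies.

If $K\leq(\kappa+1)/2$, then $\mu K^{2}\leq1/4$. In \eqref{eq:rot} we then have $|g^{k}|\geq\frac34|g^{0}|$ and $\mu|u^{k}|^{2}\leq\frac14|g^{0}|^{2}$. So $D>0$, and the pair fails as in Step 6.

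In the remaining range, $s:=K/\kappa\in[\frac12,9]$ and Theorem \ref{th:sharp} applies with $M=25$. We have $\Theta-1=h(s)+O(1/\kappa)$ for $h(s):=1-2\sin(s)/s$. The only positive zero of $h$ is $x_{*}$, and $h'(x_{*})>0$. Hence $h(s)/(s-x_{*})$ has a positive lower bound on $[\frac12,9]$. Since $1/K\leq2/\kappa$, both claims follow for $C_{*}$ large enough.
\end{proof}

At the critical length, $q^{K}=1-O(1/\kappa)$. The method therefore converges although a loop may remove only a vanishing fraction of the error in its subproblem.

In fact, the inner iteration need not be a contraction. Let $\gamma=\ell\alpha/L^{2}$ with fixed $\ell\in(2,2.43)$, and let $K=\lceil4.5/\eta\rceil$. Then $q>1$, so on Example \ref{ex:rot} the solution of a subproblem with a small anchor repels the inner iterates. Yet $\Theta\to2.434\ldots/\ell>1$ as $\kappa\to\infty$, and $(\gamma,K)$ is dissipative for large $\kappa$.

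\subsection{Outer Loop}

\noindent We now restore the upper level. In this subsection, $C$ denotes constants that may depend on the data, the parameters and the starting pair, but not on the iteration counters or on $z$. Note that $\opG$ is bounded on $\dom\opA$, and that $(R_{t})$ is bounded by the definition of $b_{t}^{k}$.

\begin{lemma}\label{lem:storage}
Let $(\gamma,K)$ be dissipative and let $\beta_{t}\geq0$ be bounded. For every run of Algorithm \ref{alg} there are $c>0$ and numbers $E_{t}\in[0,C_{0}\norm{R_{t}}^{2}]$ such that
\begin{equation}\label{eq:storage}
D_{t}\leq E_{t}-E_{t+1}-c\norm{R_{t}}^{2}+C\beta_{t}^{2}\qquad\forall t\geq0.
\end{equation}
Moreover, $\norm{u_{t}^{k}}\leq C(\norm{R_{t}}+\beta_{t})$.
\end{lemma}
\begin{proof}
Fix an integer $N\geq4C_{0}/c_{0}$. Let $s\geq0$ and $1\leq n\leq N$. We compare the loops $s,\ldots,s+n-1$ with the free run from $(w^{s},b_{s}^{0})$, whose quantities we mark with a hat. Put $\bar{\beta}:=\sum_{t=s}^{s+n-1}\beta_{t}$, and let $x$ be one of the vectors $g_{t}^{k},u_{t}^{k},R_{t}$ in these loops.

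The resolvent is nonexpansive, $\opF$ is Lipschitz, and at most $NK$ steps are made. Induction over the steps gives $\norm{x-\hat{x}}\leq C\bar{\beta}$. Lemma \ref{lem:speed} gives $\norm{\hat{x}}\leq C\norm{\hat{R}_{t}}$. For $n=1$ this proves the last claim. In general,
\[
\big|\norm{x}^{2}-\norm{\hat{x}}^{2}\big|\leq C\bar{\beta}\norm{\hat{R}_{t}}+C\bar{\beta}^{2},
\]
so by Young's inequality
\[
D_{t}+\frac{c_{0}}{2}\norm{R_{t}}^{2}\leq\hat{D}_{t}+c_{0}\norm{\hat{R}_{t}}^{2}+C\bar{\beta}^{2}.
\]
We sum over $t$, apply \eqref{eq:diss} to the free run, and use $\bar{\beta}^{2}\leq N\sum_{t=s}^{s+n-1}\beta_{t}^{2}$. For a suitable constant $C_{1}$, the numbers $a_{t}:=D_{t}+\frac{c_{0}}{2}\norm{R_{t}}^{2}-C_{1}\beta_{t}^{2}$ then satisfy
\begin{equation}\label{eq:block}
\sum_{t=s}^{s+n-1}a_{t}\leq C_{0}\norm{R_{s}}^{2}\qquad\forall s\geq0,\;n\leq N.
\end{equation}
Now let $T>s$ be arbitrary. For $j\in\{1,\ldots,N\}$, cut the interval $[s,T)$ at $s+j,s+j+N,\ldots$, and apply \eqref{eq:block} to each block. Every index in $(s,T)$ is a cut point for exactly one $j$. Averaging over $j$ gives
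\[
\sum_{t=s}^{T-1}a_{t}\leq C_{0}\norm{R_{s}}^{2}+\frac{c_{0}}{4}\sum_{t=s}^{T-1}\norm{R_{t}}^{2}.
\]
Define $E_{s}:=\sup_{T\geq s}\sum_{t=s}^{T-1}(a_{t}-\frac{c_{0}}{4}\norm{R_{t}}^{2})$, an empty sum being zero. Then $0\leq E_{s}\leq C_{0}\norm{R_{s}}^{2}$ and $E_{s}\geq a_{s}-\frac{c_{0}}{4}\norm{R_{s}}^{2}+E_{s+1}$. This is \eqref{eq:storage} with $c=c_{0}/4$.
\end{proof}

For a merely monotone $\opG$ we pass to averages, as in \cite{LPS,SY}. Let $\bar{v}^{T}:=\frac{1}{T\Lambda}\sum_{t<T}\sum_{k<K}\lambda_{k}v_{t}^{k}$.

\begin{theorem}\label{th:outer}
Let Assumptions \ref{ass:data}--\ref{ass:beta} hold, and let $(\gamma,K)$ be dissipative. Then Algorithm \ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] If $\opG=0$, then $w^{t}$ converges weakly to a point of $\scrS_{0}$, and $\sum_{t}\dist(0,(\opA+\opF)(w^{t}))^{2}<\infty$.
\item[(b)] If $\opG$ is strongly monotone, then $w^{t}$ converges strongly to the solution of \eqref{eq:P}. If $\opG$ is paramonotone and $\dim\scrH<\infty$, then $\dist(w^{t},\scrS_{1})\to0$.
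\item[(c)] For every monotone $\opG$, the choice $\beta_{t}=(t+1)^{-1/2}$ gives, after $KT$ forward-backward steps,
\begin{align*}
\sup_{z\in\dom r}\Gamma(\bar{v}^{T},z)&\leq C/\sqrt{T},\\
\sup_{z\in\scrS_{0}}\inner{\opG(z),\bar{v}^{T}-z}&\leq C/\sqrt{T}.
\end{align*}
All weak cluster points of $(\bar{v}^{T})$ lie in $\scrS_{1}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $V_{t}(z):=\norm{w^{t}-z}^{2}+E_{t}$. These numbers are bounded uniformly in $t$ and $z\in\dom r$. By \eqref{eq:fejer} and \eqref{eq:storage},
\begin{multline}\label{eq:main}
V_{t+1}(z)\leq V_{t}(z)-c\norm{R_{t}}^{2}+C\beta_{t}^{2}\\
-2\gamma\sum_{k<K}\lambda_{k}\big[\Gamma(v_{t}^{k},z)+\beta_{t}\inner{\opG(v_{t}^{k}),v_{t}^{k}-z}\big].
\end{multline}
For $z\in\scrS_{0}$, the terms $\Gamma(v_{t}^{k},z)$ are nonnegative and may be dropped.

(a) The run does not depend on $(\beta_{t})$, so \eqref{eq:main} holds with $\beta_{t}=0$. Hence $\sum_{t}\norm{R_{t}}^{2}<\infty$ and $E_{t}\to0$, and $\norm{w^{t}-z}$ converges for every $z\in\scrS_{0}$. Since $R_{t}\to0$, every weak cluster point lies in $\scrS_{0}$. Opial's lemma \cite{BC} gives weak convergence.

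(b) Let $z_{t}$ be the projection of $w^{t}$ onto $\scrS_{1}$, and put $V_{t}:=V_{t}(z_{t})$, so that $V_{t+1}\leq V_{t+1}(z_{t})$. Replacing $v_{t}^{k}$ by $w^{t}$ in the last inner product of \eqref{eq:main} costs at most $C\beta_{t}(\norm{R_{t}}+\beta_{t})$, by Lemma \ref{lem:storage}. Young's inequality then gives $V_{t+1}\leq V_{t}-\beta_{t}\chi_{t}$ with
\[
\chi_{t}:=\frac{c\norm{R_{t}}^{2}}{2\beta_{t}}+2\gamma\Lambda\inner{\opG(w^{t}),w^{t}-z_{t}}-C\beta_{t}.
\]
This sequence is bounded below. Consider a subsequence on which $\limsup\chi_{t}\leq0$. Along it, $R_{t}\to0$, so $E_{t}\to0$ and all weak cluster points of $w^{t}$ lie in $\scrS_{0}$. Also, $\limsup\inner{\opG(w^{t}),w^{t}-z_{t}}\leq0$. By Lemma \ref{lem:seq}, it suffices to show that $w^{t}-z_{t}\to0$ along this subsequence.

\paragraph*{Case 1} Let $\opG$ be $m$-strongly monotone. Then $\scrS_{1}=\{z\}$, and
\[
m\norm{w^{t}-z}^{2}\leq\inner{\opG(w^{t}),w^{t}-z}-\inner{\opG(z),w^{t}-z}.
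\]
The lower limit of $\inner{\opG(z),w^{t}-z}$ is nonnegative, because the weak cluster points lie in $\scrS_{0}$. Hence $w^{t}\to z$.

\paragraph*{Case 2} Let $\opG$ be paramonotone and $\dim\scrH<\infty$. Every cluster point $(w,z)$ of $(w^{t},z_{t})$ lies in $\scrS_{0}\times\scrS_{1}$ and satisfies
\[
\inner{\opG(w),w-z}\leq0\leq\inner{\opG(z),w-z}.
\]
By monotonicity both inner products vanish, so $\opG(w)=\opG(z)$. For $y\in\scrS_{0}$ we get $\inner{\opG(w),y-w}=\inner{\opG(z),y-z}\geq0$. Thus $w\in\scrS_{1}$, and $z=w$.

(c) We sum \eqref{eq:main} over $t<T$. Since $\Gamma(\cdot,z)$ is convex,
\[
2\gamma\Lambda T\,\Gamma(\bar{v}^{T},z)\leq C+C\sum_{t<T}\beta_{t}\leq C\sqrt{T}.
\]
For $z\in\scrS_{0}$ we divide \eqref{eq:main} by $\beta_{t}$ before summing. As $1/\beta_{t}$ increases, $\sum_{t<T}(V_{t}(z)-V_{t+1}(z))/\beta_{t}\leq C/\beta_{T-1}$. The monotonicity of $\opG$ then gives
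\[
2\gamma\Lambda T\inner{\opG(z),\bar{v}^{T}-z}\leq\frac{C}{\beta_{T-1}}+C\sum_{t<T}\beta_{t}\leq C\sqrt{T}.
\]
The last claim follows from the weak lower semicontinuity of $r$ and Minty's lemma, applied first to the lower and then to the upper level.
\end{proof}

\subsection{General Maximally Monotone Operators}\label{sec:general}

\noindent It remains to show that Assumption \ref{ass:sub} cannot be dropped. Here we allow the relaxed-inertial inner loop of \cite{MS}. Given $w$, it sets $v^{0}=v^{1}=w$, computes
\begin{equation}\label{eq:IKM}
\begin{aligned}
z^{k}&=v^{k}+\tau_{k}(v^{k}-v^{k-1}),\\
v^{k+1}&=(1-\theta_{k})z^{k}+\theta_{k}\res_{\gamma_{k}\opA}\big(z^{k}-\gamma_{k}\Phi_{\alpha,\beta}(z^{k},w)\big)
\end{aligned}
\end{equation}
for $1\leq k\leq K$, and returns $v^{K+1}$ as the next anchor.

\begin{theorem}\label{th:general}
Fix $\alpha,L>0$, $K\geq1$, and any $\gamma_{k}>0$, $\theta_{k}>0$, $\tau_{k}\geq0$ for $1\leq k\leq K$. There are data in the plane satisfying Assumption \ref{ass:data}, with $\opG=0$, and a starting point for which the anchors generated by \eqref{eq:IKM} satisfy $\inf_{t}\dist(w^{t},\scrS_{0})>0$.
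\end{theorem}
\begin{proof}
On $\scrH=\C$ take
\[
\opA(v)=iav+\NC_{\disc}(v),\qquad\opF(v)=i(\xi-a)v,
\]
where $a,\xi$ are real, $|a|<L$ and $0<|\xi|\leq L-|a|$. Then Assumption \ref{ass:data} holds and $\scrS_{0}=\{0\}$.

For small $w$ the constraint is inactive throughout the loop, and the subproblem has the solution $\bar{u}=\alpha w/(\alpha+i\xi)$. We have $v^{k}-\bar{u}=e_{k}(w-\bar{u})$, where $e_{0}=e_{1}=1$ and
\[
e_{k+1}=\Big(1-\frac{\theta_{k}\gamma_{k}(\alpha+i\xi)}{1+i\gamma_{k}a}\Big)\big(e_{k}+\tau_{k}(e_{k}-e_{k-1})\big).
\]
The loop therefore multiplies $w$ by
\[
p=1-\frac{i\xi}{\alpha+i\xi}(1-e_{K+1}).
\]
Let $e(a)$ be the value of $e_{K+1}$ at $\xi=0$. Then, as $\xi\to0$,
\begin{equation}\label{eq:mult}
|p|^{2}=1-\frac{2\xi}{\alpha}\Imag e(a)+O(\xi^{2}).
\end{equation}
The function $e$ is rational, and its poles lie among the points $i/\gamma_{k}$. For $\xi=0$ and $|a|\to\infty$, the recursion gives $e_{k}=1-s_{k}\alpha/(ia)+O(|a|^{-2})$, where $s_{0}=s_{1}=0$ and
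\[
s_{k+1}-s_{k}=\tau_{k}(s_{k}-s_{k-1})+\theta_{k}>0.
\]
So $e$ is bounded at infinity and is not constant.

Suppose that $e$ were real on $(-L,L)$. Then $e(a)=\overline{e(\bar{a})}$ identically, so its poles would be symmetric about the real axis. As they all lie in the upper half-plane, there would be none, and $e$ would be constant. Hence $\Imag e(a)\neq0$ for some $a\in(-L,L)$. By \eqref{eq:mult}, a small $\xi$ of suitable sign gives $|p|>1$. The map $w\mapsto v^{K+1}$ is continuous and commutes with rotations, so Lemma \ref{lem:circle} completes the proof.
\end{proof}

\section{Numerical Illustration}

\noindent The numbers below come from closed formulas, with $\gamma=\alpha/(L+\alpha)^{2}$ and $\kappa=L/\alpha$.

The zero-sum game tested in \cite{MS,SY} is an instance of Example \ref{ex:game} with $L=0.1$ and $\opG=\Id$. By Theorems \ref{th:explicit} and \ref{th:outer}, the anchors converge to its least-norm equilibrium with $K=9$ for $\alpha=0.1$, and with $K=5$ for $\alpha=1$ and $\alpha=10$. This holds for every schedule satisfying Assumption \ref{ass:beta}.

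On Example \ref{ex:rot}, one loop multiplies a small anchor by $(1+i\kappa\zeta^{K})/(1+i\kappa)$, where $\zeta=qe^{-i\omega}$ and $\tan\omega=1/(\kappa+2)$. This factor has modulus less than one exactly when
\begin{equation}\label{eq:exact}
\sin(K\omega)<\kappa\sinh\big(K\log(1/q)\big).
\end{equation}
Table \ref{tab} compares the smallest such $K$ with our bounds. For $\kappa=100$, a loop of $405$ steps is guaranteed to work on every problem covered by Theorem \ref{th:outer}, although it may reduce the error of its subproblem by only two percent.

\begin{table}[h]
\caption{Lengths of the inner loop}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
 & $\kappa=10$ & $\kappa=100$\\
\hline
Leading term $x_{*}\kappa$ in Corollary \ref{cor:threshold} & $19.0$ & $189.5$\\
Smallest $K$ satisfying \eqref{eq:exact} & $21$ & $192$\\
Smallest $K$ allowed by Theorem \ref{th:explicit} & $45$ & $405$\\
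Smallest $K$ with $q^{K}\leq1/2$ & $144$ & $\approx13\,900$\\
\hline
\end{tabular}
\end{table}

\end{document}
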